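# Tight size bounds for approximate histogram dynamic programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximate projections of Hegde, Indyk, and Schmidt for 2D histograms rest on a dynamic program with a trade-off. On a grid with $d$ cells, it takes $O(d^{1+\zeta})$ time and multiplies the number of pieces by $\alpha=O(1/\zeta^2)$. We determine how far this trade-off can be improved by dynamic programs over a fixed family of rectangles.

In any fixed dimension $D\ge2$, we achieve $\alpha=2^D$ in time $O(d\log^{D+1}d)$. Any smaller constant requires $\Omega(d^{1+1/D})$ rectangles. The same bound holds for the number of queries made by a randomized algorithm that must handle an arbitrary subadditive score. For programs of size $Td$, with $T$ at least a constant, the optimal $\alpha$ is the $D$-th power of an inverse Ackermann function, up to constant factors.

As consequences, we obtain head and tail projections for 2D histograms in nearly-linear time with $O(k/\varepsilon)$ pieces, and a nearly-linear time denoiser with the error rate of optimal regression trees.

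## 1 Introduction

A basic way to summarize an array is to partition it into a few rectangles and store one number for each. If the partition is *hierarchical*, i.e., obtained by recursive axis-parallel cuts, the best fit can be found by dynamic programming. The exact program is slow, because it examines every cut of every rectangle. Faster programs examine fewer rectangles and compensate by returning more pieces.

Hegde, Indyk, and Schmidt [HIS] use such a program, due to Muthukrishnan, Poosala, and Suel [MPS], to build approximate projections for their union-of-subspaces framework. The projections run in time $\tilde O(d^{1+\zeta})$ and return $O(k/(\zeta^2\varepsilon))$ pieces. The bound on the number of pieces therefore diverges as the exponent of the running time approaches 1. We ask how much of this loss is necessary.

We call the factor by which a program increases the number of pieces its *blow-up*. In two dimensions, our answer has three parts.

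1. Blow-up 4 is achievable in nearly-linear time.
2. Any constant below 4 requires $\Omega(d^{3/2})$ rectangles, and any constant below 2 requires $\Omega(d^2)$. Both exponents are tight.
3. At linear size, the optimal blow-up grows as the *square* of an inverse Ackermann function.

| Dynamic program ($D=2$) | Size | Blow-up |
|---|---|---|
| Exact [MPS, CG] | $O(d^{5/2})$ | $1$ |
| [MPS], as used in [HIS] | $O(d^{1+\zeta})$ | $O(1/\zeta^2)$ |
| Dyadic CART [Don] | $O(d)$ | $O(\log^2 d)$ |
| Theorem 4 | $O(d\log^3 d)$ | $4$ |
| Theorem 6, lower bound | $o(d^{3/2})$ | $\ge 4-o(1)$ |
| Theorem 5, upper and lower bound | $Td$ | $\Theta(a(T,\sqrt d)^2)$ |

The lower bounds concern fixed families of rectangles and, in Theorem 6, also adaptive algorithms with black-box access to a score. They do not cover every possible least-squares algorithm. We also claim no lower bound for head projections.

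### 1.1 Related work

Donoho [Don] introduced the linear-time dyadic program. Chatterjee and Goswami [CG] compare it with the exact program, which they call the optimal regression tree (ORT). ORT has squared error $O(k\log d)$ on hierarchical $k$-piece signals in unit Gaussian noise, and takes $O(d^{2+1/D})$ time. Diakonikolas, Li, and Schmidt [DLS] learn histograms from samples in nearly-linear time with polylogarithmically more pieces.

Writing a *single* interval as a short union of stored intervals is a classical problem. Its inverse Ackermann trade-off is due to Yao [Yao] and Alon and Schieber [AS]. Chazelle and Rosenberg [CR] extend the upper bound to boxes, and Le et al. [LMST] study tree-like versions of the underlying graphs. We borrow two ideas from this literature: cutting an interval at its coarsest dyadic point, and using a nested pigeonhole argument to reach Ackermann-type scales.

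A dynamic program must do more than represent one box. It must represent all pieces of a partition consistently, together with the intermediate boxes that lead to them. Our construction meets this requirement, and our lower bound uses the intermediate boxes to obtain the exponent $D$.

## 2 Our results

Fix $D\ge2$. Hidden constants may depend on $D$. The grid $[0,n]^D$, where $n\ge2$, has $d=n^D$ unit cells. A *box* is a product $\prod_u[p_u,q_u]$ with integers $0\le p_u<q_u\le n$. We call $p_u$ and $q_u$ its lower and upper coordinates. Two boxes *meet* if they share a cell.

A *split* cuts a box along one axis into a lower and an upper child. A partition is *hierarchical* if it arises from the whole grid by repeated splits. A *score* $\sigma$ assigns a number to each box, and we set $\sigma(\Pi)=\sum_{R\in\Pi}\sigma(R)$. The score is *subadditive* if $\sigma(R)\le\sigma(R')+\sigma(R'')$ for every split of $R$ into $R'$ and $R''$.

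The main example is the least-squares score of $b\in\mathbb R^d$:
$$\sigma_b(R)=\frac1{|R|}\Big(\sum_{i\in R}b_i\Big)^2.$$
It satisfies $\sigma_b(\Pi)=\|P_\Pi b\|^2$, where $P_\Pi$ is the orthogonal projection onto the vectors that are constant on each piece of $\Pi$.

**Definition 1** ([HIS, Definition 19]). *An $\alpha$-oracle takes $b$ and $\lambda\ge0$ and returns a hierarchical partition $\hat\Pi$ such that, for $\sigma=\sigma_b$,*
$$\sigma(\hat\Pi)-\frac\lambda\alpha|\hat\Pi|\ \ge\ \max_{\Pi\text{ hierarchical}}\ \sigma(\Pi)-\lambda|\Pi|.\tag{1}$$

We model dynamic programs as follows.

**Definition 2** (Split system). *A split system is a family of boxes that includes the whole grid, together with a set of splits among these boxes. Its size is the number of boxes plus the number of splits. A partition is derivable if it arises from the whole grid through these splits. The blow-up is the least $\alpha$ such that every hierarchical $\Pi$ has a derivable refinement with at most $\alpha|\Pi|$ pieces.*

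The blow-up is exactly the parameter that matters in Definition 1.

**Lemma 3.** *Dynamic programming over a split system with blow-up at most $\alpha$ gives an $\alpha$-oracle. Conversely, if an $\alpha$-oracle returns only partitions derivable in some system, that system has blow-up at most $\alpha$.*

### 2.1 Nearly-linear and linear size

Our first result removes the trade-off between $\alpha$ and $\zeta$. Running times count arithmetic operations.

**Theorem 4.** *There is a split system of size $O(d\log^{D+1}d)$ with blow-up at most $2^D$. It gives a $2^D$-oracle that runs in time $O(d\log^{D+1}d)$.*

To describe smaller systems, let $A_0(y)=y+1$ and $A_{h+1}(y)=A_h^{(y+1)}(y)$, where the superscript denotes iteration. These functions are monotone in $h$ and $y$. They satisfy $A_h(y)>y$, $A_1(y)=2y+1$, and $A_2(y)\ge2^y$. Define
$$a(T,n)=\min\{h\ge1: A_h(T)\ge n\}.$$

**Theorem 5.** *There is a constant $T_0=T_0(D)$ such that, for all integers $T\ge T_0$ and $n\ge2$, the least blow-up of a split system of size at most $Td$ is*
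$$\Theta\big(a(T,n)^D\big).$$
*The upper bound is attained by an oracle that runs in time $O(Td)$. The lower bound holds for every system with at most $Td$ boxes, regardless of its number of splits.*

For example, size $O(d\log^*d)$ permits constant blow-up, while size $O(d)$ does not.

### 2.2 The optimal constant

The next theorem gives the exponent of the number of boxes needed for each constant $\alpha\ge1$.

**Theorem 6.** *Fix an integer $0\le j<D$ and a number $1\le\alpha<2^{D-j}$. The following hold as $n\to\infty$, with constants depending on $\alpha$ and $D$.*

*(a) If every hierarchical $\Pi$ has a refinement into at most $\alpha|\Pi|$ boxes from a family $\mathcal F$, then $|\mathcal F|=\Omega(n^{D+j+1})$.*

*(b) Suppose a randomized algorithm accesses a score only by evaluating it on boxes, and satisfies (1) with probability at least $1/2$ for every nonnegative subadditive score and every $\lambda\ge0$. Then it makes $\Omega(n^{D+j+1})$ evaluations in the worst case.*

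*Conversely, for $0\le j\le D$, the value $\alpha=2^{D-j}$ is achievable in both settings with $O(n^{D+j}\log^{D-j}n)$ boxes or evaluations.*

### 2.3 Applications

The projections in [HIS, Theorems 7 and 8] no longer need the parameter $\zeta$.

**Corollary 7.** *Let $D=2$ and $0<\varepsilon<1$. For $k$-histograms, there are a $(1+\varepsilon)$-approximate tail projection and a $(1-\varepsilon)$-approximate head projection, each returning $O(k/\varepsilon)$ pieces in time $\tilde O(d)$. As in [HIS], $\tilde O$ hides logarithmic factors in $d$, in $1/\varepsilon$, and (for the tail projection) in the numerical range of the input.*

We also obtain the error rate of ORT in nearly-linear time.

**Corollary 8.** *Let $y=\theta^*+e$, where $e$ is standard Gaussian in $\mathbb R^d$. In time $O(d\log^{D+1}d)$, one can compute a hierarchical histogram $\hat\theta$ such that, with probability at least $1-1/d$,*
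$$\|\hat\theta-\theta^*\|^2\le\min_{\Pi\text{ hierarchical}}\ 3\|\theta^*-P_\Pi\theta^*\|^2+O(|\Pi|\log d).$$

## A Proofs for our construction

We start with the dynamic program itself.

**Algorithm 1** Oracle from a split system

```
1: function SPLITORACLE(S, σ, λ, α)
2:    for each box R of S, children before parents do
3:       V(R) ← σ(R) − λ/α
4:       for each split of R into R′, R″ in S do
5:          V(R) ← max{ V(R), V(R′) + V(R″) }
6:    return the partition attaining V([0,n]^D)
```

*Proof of Lemma 3.* Algorithm 1 maximizes the left side of (1) over derivable partitions. Every hierarchical $\Pi$ has a derivable refinement $\Pi'$ with $|\Pi'|\le\alpha|\Pi|$, and $\sigma_b(\Pi')\ge\sigma_b(\Pi)$. This gives (1).

For the converse, fix $\Pi$ and let $b$ be constant on its pieces, with distinct values. Then $\sigma_b(\hat\Pi)\le\|b\|^2=\sigma_b(\Pi)$, with equality exactly when $\hat\Pi$ refines $\Pi$. There are finitely many partitions, so (1) forces equality for sufficiently small $\lambda>0$. It then also gives $|\hat\Pi|\le\alpha|\Pi|$. ∎

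The same input $b$ forces any tail projection with a finite approximation ratio to return a refinement of $\Pi$. Our lower bounds on blow-up therefore also apply to tail projections that handle every $k$ and return derivable partitions.

### A.1 A sparse graph of intervals

Our plan is to give each interval a few canonical cut points, chosen so that a subinterval keeps every cut point that falls inside it. Cuts made at ancestors then cost a piece nothing beyond its own canonical cuts.

Assume for now that $n=2^L$. Let $\operatorname{val}(x)$ be the largest $j\le L$ such that $2^j$ divides $x$. A *dyadic interval of level $j$* has the form $[i2^j,(i+1)2^j]\subseteq[0,n]$.

A *level tree* is a rooted tree on $\{0,\dots,L\}$, labeled in preorder. We write $\pi(j)$ for the parent of $j$, and count each node as its own ancestor. Preorder labeling gives the following property:
$$j\text{ is an ancestor of }\ell\ \text{ and }\ j\le\ell'\le\ell\quad\Longrightarrow\quad j\text{ is an ancestor of }\ell'.\tag{2}$$
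Let $w(i)=|\{j\ge1:\pi(j)\le i\}|$.

The level tree defines a graph $G$ on $\{0,\dots,n\}$. For each $j\ge1$ and each dyadic interval $J$ of level $j$, join each endpoint of $J$ to all other multiples of $2^{\pi(j)}$ in $J$. We identify an edge with the interval between its endpoints. A triangle $x<y<z$ then splits $[x,z]$ into $[x,y]$ and $[y,z]$.

**Lemma 9.** *Let $\operatorname{val}(x)=i<L$. The neighbors $y$ of $x$ with $\operatorname{val}(y)\ge i$ form a clique with at most $2w(i)$ vertices.*

*Proof.* For $j>i$, let $J_j$ be the dyadic interval of level $j$ that contains $x$. We first show that each such neighbor $y$ is an endpoint of some $J_j$ with $\pi(j)\le i<j$.

Suppose the edge $xy$ was created by an interval $J$ of level $j$. If $x$ is interior to $J$, the assertion is immediate. Otherwise $\operatorname{val}(y)\ge i\ge j$, so $x$ and $y$ are the two endpoints of $J$. One of two consecutive multiples of $2^j$ has valuation exactly $j$, and hence $i=j$. Then $y$ is an endpoint of $J_{i+1}$, and $\pi(i+1)\le i$. This proves the assertion and the size bound.

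Now let $y\ne y'$ be endpoints of $J_j$ and $J_{j'}$, respectively, where $\pi(j')\le i<j\le j'$. Then $y$ is a multiple of $2^{\pi(j')}$ in $J_{j'}$, so it is adjacent to $y'$. ∎

For $i<L$, there are $n2^{-i-1}$ vertices of valuation $i$. Charge each edge and triangle to a vertex of least valuation. Lemma 9 then shows that $G$ has at most $1+nW_1$ edges and $nW_2$ triangles, where
$$W_c=\sum_{i<L}2^{-i}w(i)^c.\tag{3}$$

Next, we show that triangles generate every subdivision of an edge into edges.

**Lemma 10.** *Let $x_0<\dots<x_r$ be a path in $G$ such that $x_0x_r$ is also an edge. Then $[x_0,x_r]$ can be divided into the intervals $[x_{i-1},x_i]$ by triangle splits.*

*Proof.* The cases $r\le2$ are immediate. For $r\ge3$, consider a vertex of least valuation on the cycle $x_0,\dots,x_r$. Its valuation is below $L$, so its two neighbors on the cycle are adjacent by Lemma 9. This gives a chord $x_ix_j$ with $j\ge i+2$ and $(i,j)\ne(0,r)$. Apply induction first to $x_0,\dots,x_i,x_j,\dots,x_r$ and then to $x_i,\dots,x_j$. ∎

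### A.2 Canonical cuts

Write $\lceil p\rceil_j$ and $\lfloor q\rfloor_j$ for rounding up and down to a multiple of $2^j$. For an interval $[p,q]$, let $\ell$ be the largest valuation of an integer in it, and define
$$C(p,q)=\{\lceil p\rceil_j,\ \lfloor q\rfloor_j:\ j\text{ is an ancestor of }\ell\}.$$

**Lemma 11.** *Suppose the level tree has height at most $t$.*

*(i) In increasing order, $C(p,q)$ is a path in $G$ from $p$ to $q$ with at most $2t$ edges.*

*(ii) If $[p',q']\subseteq[p,q]$, then $C(p,q)\cap[p',q']\subseteq C(p',q')$.*

*Proof.* For (i), note that $C(0,n)=\{0,n\}$ is an edge. Every other interval contains exactly one multiple of $2^\ell$. Listing the ancestors of $\ell$ in order gives
$$p=\lceil p\rceil_0\le\dots\le\lceil p\rceil_\ell=\lfloor q\rfloor_\ell\le\dots\le\lfloor q\rfloor_0=q.$$
If $\lceil p\rceil_{\pi(j)}\ne\lceil p\rceil_j$, the first point lies in the level-$j$ dyadic interval that ends at the second. The two points are therefore adjacent. The other half of the path is symmetric.

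For (ii), let $\ell'\le\ell$ be the largest valuation in $[p',q']$. Suppose that $x=\lceil p\rceil_j$ lies in $[p',q']$, where $j$ is an ancestor of $\ell$. Then $j\le\ell'$, so $j$ is an ancestor of $\ell'$ by (2). Since $p\le p'\le x$, we also have $x=\lceil p'\rceil_j$. Hence $x\in C(p',q')$. The case $x=\lfloor q\rfloor_j$ is symmetric. ∎

We now pass to $D$ dimensions and to arbitrary $n$.

**Lemma 12.** *Let $L=\lceil\log_2n\rceil$. A level tree of height at most $t$ gives a split system of size $O(dW_2W_1^{D-1})$ with blow-up at most $(2t)^D$. The corresponding oracle runs in time $O(dW_2W_1^{D-1})$.*

*Proof.* First let $n=2^L$. The boxes of the system are the products of $D$ edges of $G$. A split applies a triangle split to one factor. The size bound follows from (3) and $1\le W_1\le W_2$.

For any box $R=\prod_u[p_u,q_u]$, its *canonical subdivision* cuts axis $u$ at the points of $C(p_u,q_u)$. By Lemma 11(i), this subdivision consists of at most $(2t)^D$ boxes of the system.

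We claim that canonically subdividing every piece of a hierarchical partition gives a derivable partition. We argue by induction on the number of pieces. The whole grid is its own canonical subdivision. Suppose next that a piece $R$ is split on axis $u$ at $x$. Lemma 11(ii) gives
$$C(p_u,q_u)\subseteq C(p_u,x)\cup C(x,q_u).$$
The right side is a path in $G$, and the cuts on the other axes do not change. So in each box of the old subdivision, one side is replaced by a path of edges. Lemma 10 derives this replacement, which proves the claim.

For general $n$, build the system on $[0,2^L]^D$ and intersect all boxes with $[0,n]^D$. Discard boxes without cells and splits with such a child. A hierarchical partition extends to the larger grid with the same number of pieces, and a derivation restricts to the smaller grid. The bounds are therefore preserved.

Finally, we consider the running time. We can number the edges by increasing length and store their numbers in an adjacency table in time $O(n^2)=O(d)$. Lemma 9 lets us list the triangles in time $O(nL+nW_2)$. Lexicographic order on tuples of edge numbers places children before parents. After we compute prefix sums, each score takes constant time. ∎

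### A.3 Choosing the level tree

If the level tree is a path, the construction is Dyadic CART. The opposite extreme gives our nearly-linear time oracle.

*Proof of Theorem 4.* Take the star, with $\pi(j)=0$ for all $j\ge1$. Then $t=1$, $W_1\le2L$, and $W_2\le2L^2$. Apply Lemma 12. ∎

The weights $2^{-i}$ in (3) allow large degrees at nodes with large labels. This leads to shallow trees even at linear size.

*Proof of the upper bound in Theorem 5.* Let $h=a(T,n)$, $t=h+2$, and $\kappa=\lceil\log_2T\rceil$. Build a tree depth first. Give a node with label $i$ exactly $i+\kappa+1$ children, unless its depth is $t$.

Consider a subtree of height $s$ rooted at $i$, and let $i'$ be the first label after it. Then $i'+\kappa\ge A_s(i+\kappa)$. This holds for $s=0$, and the inductive step applies the bound to the $i+\kappa+1$ children in turn. Hence the tree has at least $A_t(\kappa)-\kappa$ nodes. Moreover,
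$$A_t(\kappa)\ge A_{h+1}(A_{h+1}(\kappa))\ge A_{h+1}(T)\ge A_h(T)+T\ge n+\kappa.$$
The second inequality uses $A_2(\kappa)\ge T$. Since $n\ge L+1$, the nodes $0,\dots,L$ form a level tree of height at most $t$.

This tree has $w(i)\le(i+1)(i+\kappa+1)$, so $W_1=O(\kappa)$ and $W_2=O(\kappa^2)$. Lemma 12 gives blow-up at most $(2h+4)^D$, with size and running time $O(d\log^{D+1}T)$. The size is at most $Td$ when $T_0$ is large enough. ∎

## B Proofs for the inverse Ackermann lower bound

Fix a split system with at most $Td$ boxes and finite blow-up $\alpha$. We show that $\alpha=\Omega(a(T,n)^D)$. Since $\alpha\ge1$, we may assume $a(T,n)\ge6$. Set $t=\lfloor a(T,n)/2\rfloor-2\ge1$, so that
$$A_{2t+3}(T)<n.\tag{4}$$

The argument has three steps. First, we find a point near which the system has few corners. A cube with its corner at this point can only be cut out one thin layer at a time, and each layer poses the same problem in one dimension fewer. Second, we shield many such cubes with thin slabs, so that a derivation cannot cheaply avoid this corner. Third, we count the resulting pieces.

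### B.1 A corner with missing scales

For an integer point $z$, let $N_z(r)$ count the boxes of the system whose lower corner has $\ell_\infty$-distance at most $r$ from $z$. Choose $z$ uniformly among the integer points of $[n/4,n/2]^D$. There are at least $(n/8)^D$ choices, so for integers $r\ge1$,
$$\mathbb E N_z(r)\le\frac{Td(3r)^D}{(n/8)^D}=24^DTr^D.$$
It follows that $\mathbb E\sum_{r\ge1}N_z(r)/r^{D+2}\le2\cdot24^DT$. Fix a point $z$ for which the sum obeys this bound, and translate the grid so that $z=0$.

Let $S(r)$ be the set of all upper coordinates of the boxes counted by $N_z(r)$. If $T_0$ is large enough, then
$$|S(r)|\le2D\,24^DTr^{D+2}<2^r\qquad\text{for all }r\ge T.\tag{5}$$

**Definition 13.** *A chain of length $\ell$ is a sequence of integers $r_0\le\dots\le r_\ell<\rho$ such that*
$$S(r_s)\cap(r_{s+1},\rho]=\emptyset\qquad\text{for }0\le s<\ell.\tag{6}$$

**Lemma 14.** *For all integers $\ell\ge0$ and $r\ge T$, there is a chain of length $\ell$ with $r_0=r$ and $\rho\le A_{2\ell+1}(r)$.*

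*Proof.* For $\ell=0$, take $\rho=r+1$. For the inductive step, let $y_i=A_{2\ell+1}^{(i)}(r)$ for $0\le i\le2^r$. By (5), some interval $(y_i,y_{i+1}]$ is disjoint from $S(r)$. By induction, there is a chain of length $\ell$ that starts at $y_i$ and has $\rho\le y_{i+1}$. Prepending $r$ gives a chain of length $\ell+1$, and
$$\rho\le A_{2\ell+1}^{(2^r)}(r)\le A_{2\ell+2}(2^r)\le A_{2\ell+2}^{(2)}(r)\le A_{2\ell+3}(r).\qquad∎$$

### B.2 The hard partition

Let $K=2^tT$. Note that $K\le A_t(T)$, because $A_1(T)\ge2T$ and $A_{s+1}(T)\ge2A_s(T)$ for $s\ge1$.

Set $\rho_0=K$. For $i=1,\dots,K$, use Lemma 14 to choose a chain of length $t$ that starts at $\rho_{i-1}$, and call its endpoint $\rho_i$. Then $\rho_K\le A_{2t+1}^{(K)}(K)\le A_{2t+2}(K)$. For $T\ge3$, Equation (4) gives
$$4\rho_K\le4A_{2t+2}^{(2)}(T)\le A_{2t+2}^{(4)}(T)\le A_{2t+3}(T)<n.$$
In particular, the translated grid contains $[-K-1,\rho_K+1]^D$.

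We construct a hierarchical partition $\Pi$ in two stages, starting with the whole grid as the current box.

1. For $u=1,\dots,D$, cut the current box at $x_u=-K,-K+1,\dots,0$. Continue with the part where $x_u\ge0$.
2. For $i=K,\dots,1$, and within each $i$ for $u=1,\dots,D$, cut the current box at $x_u=\rho_i$. Continue with the lower part.

The result has $D(K+1)+DK+1\le3DK$ pieces. We need two of its properties.

- **(P1)** Take a cell in the nonnegative orthant and slide it along one axis to each of the $K$ positions in $[-K,0]$. The resulting cells lie in $K$ different pieces.
- **(P2)** Each cube $Z_i=[0,\rho_i]^D$, for $1\le i\le K$, is a union of pieces.

Fix a derivable refinement of $\Pi$ with $m\le3DK\alpha$ pieces, together with its tree of splits. Every node of this tree is a box of the system.

Call an integer *busy* if it is a coordinate of at least $K$ leaves. There are at most $2Dm/K\le6D^2\alpha$ busy integers. Call an index $i$ *quiet* if $(\rho_{i-1},\rho_i]$ contains no busy integer. Finally, let $Y_i=[\rho_{i-1},\rho_i]^D$.

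### B.3 Counting leaves

**Lemma 15.** *If $i$ is quiet, then at least $\binom{t+D}{D}$ leaves meet $Y_i$.*

*Proof.* Let $r_0\le\dots\le r_t<\rho$ be the $i$-th chain, and write $Y=Y_i=[r_0,\rho]^D$. For a node $Q=\prod_u[p_u,q_u]$, we use the following terms:

- $Q$ is *open* on axis $u$ if $q_u>\rho$.
- $Q$ is *$s$-anchored* if $-K\le p_u\le r_s$ for all $u$.

We record three facts about a node $Q$ that meets $Y$.

**(F1)** *If $Q$ is open on some axis, it is not a leaf.* Such a node has cells both inside and outside $Z_i$, so this follows from (P2).

**(F2)** *If $Q$ is $s$-anchored with $s<t$, then no $q_u$ lies in $(r_{s+1},\rho]$.* Since $r_s\ge K$, we have $q_u\in S(r_s)$, and (6) applies.

**(F3)** *If $p_v<-K$, then $q_u\notin(r_0,\rho]$ for every $u\ne v$.* Suppose otherwise. Take a cell of $Q\cap Y$ that touches the face $x_u=q_u$, and slide it along axis $v$ as in (P1). All $K$ resulting cells lie in $Q$. They belong to different leaves below $Q$, and each of these leaves has upper coordinate $q_u$. So $q_u$ is busy, a contradiction.

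Define $B(s,e)=\binom{t-s+e}{e}$. Then $B(s,0)=B(t,e)=1$, and for $s<t$ and $e\ge1$,
$$B(s,e)=B(s,e-1)+B(s+1,e).\tag{7}$$

**Claim 16.** *Suppose $Q$ meets $Y$, is $s$-anchored, and is open on every axis in a set $E$. Then at least $B(s,|E|)$ leaves below $Q$ meet $Y$.*

We prove the claim by induction on the size of the subtree at $Q$. It is immediate if $E=\emptyset$ or $s=t$. Otherwise, (F1) shows that $Q$ is split, say on axis $u$ at $x$. There are three cases.

- If $x\le r_0$, the upper child satisfies the same hypotheses as $Q$.
- If $x>r_0$ and either $u\notin E$ or $x>\rho$, the lower child satisfies the same hypotheses as $Q$.
- Otherwise, $u\in E$ and $r_0<x\le\rho$. The lower child meets $Y$, is $s$-anchored, and is open on $E\setminus\{u\}$. Applying (F2) to it gives $x\le r_{s+1}<\rho$. Hence the upper child meets $Y$, is $(s+1)$-anchored, and is open on $E$. We add the bounds for the two children and use (7).

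This proves Claim 16. The root is not anchored, so it remains to find enough anchored nodes.

Let $Q^*$ be the deepest node that contains $[r_0,\rho+1]^D$. By (F1), it is not a leaf. It is therefore split at a position in $(r_0,\rho]$, say on axis 1. Applying (F3) to its lower child shows that $Q^*$ has $p_v\ge-K$ for every $v\ne1$.

Call a node in the subtree of $Q^*$ *wide* if it meets $Y$ and its sides on axes $2,\dots,D$ contain $[r_0,\rho+1]$. The node $Q^*$ is wide. Consider any wide node with $p_1<-K$. Since $D\ge2$, it is not a leaf by (F1). It cannot be split on an axis $v\ne1$ at a position in $(r_0,\rho]$, because its lower child would then violate (F3). Hence each of its children that meets $Y$ is again wide.

Now descend from $Q^*$ through the nodes that meet $Y$, stopping on each branch as soon as $p_1\ge-K$. We obtain wide nodes $Q_0,Q_1,\dots$ that share no cells and cover $Y$. Order them along axis 1.

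The node $Q_0$ is $0$-anchored. Suppose $Q_s$ is $s$-anchored with $s<t$ and is not open on axis 1. By (F2), its upper coordinate on that axis is at most $r_{s+1}<\rho$. So $Q_{s+1}$ exists and is $(s+1)$-anchored.

We thus reach an index $s\le t$ such that $Q_j$ is $j$-anchored for all $j\le s$, and either $s=t$ or $Q_s$ is open on all axes. Every wide node is open on axes $2,\dots,D$. By Claim 16, the number of leaves that meet $Y$ is at least
$$\sum_{j<s}B(j,D-1)+B(s,D)=B(0,D)=\binom{t+D}{D}.$$
In the case $s=t$, we used $B(t,D)=1$. The first equality follows by applying (7) repeatedly. ∎

*Proof of the lower bound in Theorem 5.* If $\alpha>K/(12D^2)$, then $\alpha=\Omega(2^t)=\Omega(t^D)$. Otherwise there are at most $K/2$ busy integers, so at least $K/2$ indices are quiet.

By (P2), a leaf that meets $Y_i$ is contained in $Z_i$, and so it does not meet $Y_j$ for any $j>i$. Hence no leaf is counted twice when we sum Lemma 15 over the quiet indices:
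$$3DK\alpha\ \ge\ m\ \ge\ \frac K2\binom{t+D}{D}.$$
In both cases, $\alpha=\Omega(t^D)=\Omega(a(T,n)^D)$. ∎

## C Proofs for the optimal constant

The hard instance here is a random grid. To cover many vertices of one of its pieces, a box must guess many cut positions at once.

*Proof of Theorem 6.* Choose a constant $K\ge2$ such that
$$2^{D-j}(K-1)^D>\alpha(K+1)^D,\tag{8}$$
and let $g=\lfloor(n-1)/K\rfloor$. On each axis, choose $K$ cut positions, with the $i$-th uniform in $\{(i-1)g+1,\dots,ig\}$. All choices are independent. The resulting partition $\Pi$ is hierarchical and has $(K+1)^D$ pieces. Of these, $(K-1)^D$ are *inner*, meaning that they do not touch the boundary of the grid.

If a box $R$ lies in an inner piece $P$, let $c(R)$ be the number of the $2^D$ vertices of $P$ that lie in $R$. Otherwise let $c(R)=0$. Inside an inner piece, $c$ is additive under splits. Call $R$ *special* if $c(R)>2^j$.

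A special box shares at least one coordinate with $P$ on every axis, and both coordinates on at least $j+1$ axes. So at least $D+j+1$ of its $2D$ coordinates are cut positions. A union bound over subsets of coordinates shows that a fixed box is special with probability at most
$$\eta=4^Dg^{-(D+j+1)}.$$

*Part (a).* If $|\mathcal F|\eta<1$, then for some outcome $\Pi$ no box of $\mathcal F$ is special. Any refinement from $\mathcal F$ then uses at least $2^{D-j}$ boxes in each inner piece. By (8), it has more than $\alpha|\Pi|$ pieces. Hence $|\mathcal F|\ge1/\eta$.

*Part (b).* Use the score $\sigma(R)=\max\{1,c(R)/2^j\}$, which is subadditive, and set $\lambda=\alpha$. By (8), the right side of (1) is positive. The left side equals $\sum_{R\in\hat\Pi}(\sigma(R)-1)$. So a correct output must contain a special box.

Suppose the algorithm makes at most $M$ evaluations. Fix its random choices and run it on the constant score 1. Its queries and its output name at most $M+d$ boxes, independently of $\Pi$. If none of these is special, the run on $\sigma$ is identical and fails. Therefore $(M+d)\eta\ge1/2$, which gives $M=\Omega(n^{D+j+1})$.

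*The converse.* In the proof of Lemma 12, use the star construction on $D-j$ axes. On the other $j$ axes, use the complete graph and $C(p,q)=\{p,q\}$. Lemma 10 and Lemma 11(ii) hold trivially on these axes. The system has $O(n^{2j}(n\log n)^{D-j})$ boxes, and each canonical subdivision has at most $2^{D-j}$ pieces.

A canonical subdivision is a hierarchical partition of its box, so it cannot decrease a subadditive score. Algorithm 1 therefore satisfies (1) for every such score, with one evaluation per box. ∎

## D Proofs for the applications

### D.1 Approximate projections

We use the two reductions of Hegde, Indyk, and Schmidt without modification.

**Fact 17** ([HIS, Theorems 23 and 26]). *Let $D=2$, and suppose an $\alpha$-oracle is given. Below, $\Pi$ ranges over the hierarchical partitions with at most $k$ pieces.*

- *For $\nu>1$ and $\xi>0$, one can find $\hat\Pi$ with at most $\nu\alpha k$ pieces and*
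$$\|b-P_{\hat\Pi}b\|^2\le\Big(1+\frac1{\nu-1}+\xi\Big)\min_\Pi\|b-P_\Pi b\|^2.$$
*The running time is dominated by $O(\log(\alpha d\|b\|/(\xi\Delta)))$ oracle calls, where $\Delta$ is the smallest nonzero difference between entries of $b$.*
- *For $0<\tau<1$, one can find $\hat\Pi$ with at most $4\alpha k/\tau+4$ pieces and*
$$\|P_{\hat\Pi}b\|^2\ge(1-\tau)\max_\Pi\|P_\Pi b\|^2.$$
*The running time is dominated by $O(\log(\alpha d/\tau))$ oracle calls.*

*Proof of Corollary 7.* Every partition of a 2D grid into $k$ rectangles has a hierarchical refinement with at most $4k$ pieces [dAF]. Apply Fact 17 with $4k$ in place of $k$, the 4-oracle from Theorem 4, $\nu=1+1/\varepsilon$, and $\xi=\tau=\varepsilon$. ∎

### D.2 Denoising

The statistical argument is the standard one for penalized least squares (compare [CG, Theorem 2.1]).

*Proof of Corollary 8.* Let $\mu=64\ln d$. Run the oracle of Theorem 4 on $y$ with $\lambda=2^D\mu$, and set $\hat\theta=P_{\hat\Pi}y$.

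There are at most $d^2$ boxes, so at most $d^{2m}$ subspaces are spanned by $m$ box indicators. For each such subspace $V$, we have $\mathbb E\exp(\|P_Ve\|^2/4)\le2^{m/2}$. Markov's inequality and a union bound show that
$$\|P_Ve\|^2\le16m\ln d\qquad\text{for all }m\ge1\text{ and all such }V,\tag{9}$$
except with probability at most $\sum_{m\ge1}(\sqrt2/d^2)^m\le1/d$.

Assume (9). Fix a hierarchical $\Pi$, and let $\theta=P_\Pi\theta^*$. Equation (1) and the Pythagorean theorem give $\|y-\hat\theta\|^2+\mu|\hat\Pi|\le\|y-\theta\|^2+2^D\mu|\Pi|$. Expanding the squares yields
$$\|\hat\theta-\theta^*\|^2+\mu|\hat\Pi|\le\|\theta-\theta^*\|^2+2^D\mu|\Pi|+2\langle e,\hat\theta-\theta\rangle.\tag{10}$$
The vector $\hat\theta-\theta$ lies in the span of $|\hat\Pi|+|\Pi|$ box indicators. Hence (9) gives
$$\begin{aligned}
2\langle e,\hat\theta-\theta\rangle&\le\tfrac14\|\hat\theta-\theta\|^2+\mu(|\hat\Pi|+|\Pi|)\\
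&\le\tfrac12\|\hat\theta-\theta^*\|^2+\tfrac12\|\theta-\theta^*\|^2+\mu(|\hat\Pi|+|\Pi|).
\end{aligned}$$
Substituting into (10), we obtain $\|\hat\theta-\theta^*\|^2\le3\|\theta-\theta^*\|^2+2(2^D+1)\mu|\Pi|$. ∎
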